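# A short proof of the LEAPP error bound, with a correction to its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent variables that are correlated with a treatment bias its estimated effects in high throughput data. The LEAPP method of Sun, Zhang and Owen estimates the latent direction first and the sparse effects second. Its main theorem bounds the squared error of a Dantzig selector used in the second stage, and draws on large factor model asymptotics and restricted isometry theory. We derive the bound from two elementary lemmas. The only outside result needed is a bound on the norm of a Gaussian matrix. The theorem also needs a correction: with the published threshold, it is false for very sparse effects. With the threshold raised to the level of the largest noise coordinate, the published bound holds at every sparsity, with the same hypotheses and constant. For the published threshold, we prove the bound above an explicit sparsity level and disprove it below one twelfth of that level.

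## 1. Introduction

A gene expression study relates each of $N$ genes to a primary variable, such as age, measured on $n$ subjects. Batch effects and other unrecorded variables act on many genes at once. When they are correlated with the primary variable, separate regressions on that variable are biased.

Sun, Zhang and Owen (2012) proposed LEAPP for this problem. It estimates the latent direction from the part of the data orthogonal to the primary variable, and then seeks sparse departures from that direction in the remaining part. Their main theoretical result, the third theorem of their Appendix, bounds the squared error in $s$-sparse effects by an explicit multiple of $s\log N$. They refer to Sun (2011) for the proof, which they describe as combining methods of Bai (2003) and of Candès and Randall (2008). I know that proof only through their description.

The difficulty is that the error in the estimated latent direction is not negligible. Once multiplied by the latent effect, it is as large as the noise. We avoid expanding this error by comparing the estimate with one particular linear combination of the columns of the data. That combination carries the same first order error, and subtracting a multiple of it leaves exactly Gaussian noise. What remains is a sparse recovery problem whose design has a one-dimensional kernel, and the Cauchy–Schwarz inequality handles it.

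Section 2 gives the model and the whole proof of the corrected theorem, followed by a comparison with earlier methods. Section 3 shows that a correction is unavoidable and finds, within a factor of 12, the sparsities for which the published version is true. Conclusions are in Section 4. The Appendix treats thresholds so low that the true effects need not satisfy the constraint. The proof in Section 2 does not depend on it.

## 2. Notation and models

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a vector $x$, let $\bar x=x/\|x\|$, and let $x_T$ equal $x$ on the index set $T$ and zero elsewhere.

### 2.1. Data, parameters and the published bound

The data are
$$
Y=\gamma g^{\mathsf T}+UV^{\mathsf T}+\sigma E\in\mathbb R^{N\times n}.
$$
Here $g\in\mathbb R^n$ is the primary variable, with $\|g\|=1$, and $V\in\mathbb R^n$ is the latent variable. The vectors $\gamma,U\in\mathbb R^N$ are nonrandom and $\sigma>0$ is fixed. The noise $E$ has IID $\mathcal N(0,1)$ entries and is independent of $(g,V)$. The effects $\gamma$ vanish outside a set $S$ of size $s$, where $1\le s\le N/3$ may depend on $n$.

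As in Sun, Zhang and Owen (2012), the correlation $\rho=g^{\mathsf T}V/\|V\|\in(-1,1)$ is fixed, and
$$
N/n\to c\in(0,\infty),\qquad V^{\mathsf T}V\xrightarrow{p}1,\qquad \|U\|^2/(Nn)\to\sigma_u^2>0. \tag{2.1}
$$
These assumptions hold throughout. We set $\tau=\sigma/\sqrt{1-\rho^2}$.

LEAPP takes an orthogonal matrix $O$ with $Og=e_1$ and splits $YO^{\mathsf T}$ into its first column $y$ and the remaining columns $Y^{(\ell)}$. Let $u$ be a leading unit left singular vector of $Y^{(\ell)}$, which they call $U^\star$, and put $P=I-uu^{\mathsf T}$. A Dantzig estimator with threshold $\lambda$ is any $\hat\gamma$ that minimizes
$$
\|\hat\gamma\|_1\quad\text{subject to}\quad\|P(y-\hat\gamma)\|_\infty\le\lambda. \tag{2.2}
$$
Our results hold for all minimizers simultaneously.

Let $m_j$ be the sum of the $j$ largest values of $u_i^2$. For a constant $0<B<1$, let $\mathcal B$ be the event
$$
m_{2s}+\tfrac12m_{3s}\le B.
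$$
The published theorem takes $\lambda=\sigma\sqrt{\log N}$, assumes $\mathcal B$, and asserts that
$$
\|\hat\gamma-\gamma\|^2\le\Delta^2:=\frac{16\sigma^2s\log N}{(1-\rho^2)(1-B)^2}. \tag{2.3}
$$
Because the noise is unbounded, this has to be read as a probability statement. We say that a claim holds *with high probability on $\mathcal B$* if the probability that $\mathcal B$ occurs and the claim fails tends to zero.

### 2.2. Data rotation

We have $y=Yg$ and $Y^{(\ell)}Y^{(\ell)\mathsf T}=Y(I-gg^{\mathsf T})Y^{\mathsf T}$. Neither involves $O$, which already gives the invariance theorem of Sun, Zhang and Owen.

For the analysis we single out one more direction. Write $\bar V=\rho g+\sqrt{1-\rho^2}\,v$, where $v$ is a unit vector orthogonal to $g$, and define
$$
x=Yv=\theta\bar U+\sigma Ev,\qquad\theta=\|U\|\,\|V\|\sqrt{1-\rho^2}. \tag{2.4}
$$
Let $\kappa=\rho/\sqrt{1-\rho^2}$. The vector $g-\kappa v$ is orthogonal to $V$, has inner product $1$ with $g$, and has squared norm $1/(1-\rho^2)$. Multiplying $Y$ by it gives
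$$
y=\gamma+\kappa x+z,\qquad z=\sigma E(g-\kappa v)\sim\mathcal N(0,\tau^2I_N). \tag{2.5}
$$
Here $\gamma+z$ is the least squares estimate available to an oracle that knows $V$.

The projection $Q=I-gg^{\mathsf T}-vv^{\mathsf T}$ annihilates both $g$ and $V$. Hence $YQ=\sigma EQ$, and
$$
Y^{(\ell)}Y^{(\ell)\mathsf T}=xx^{\mathsf T}+\sigma^2EQE^{\mathsf T}. \tag{2.6}
$$

### 2.3. Estimating $U$

Equation (2.6) has no cross term between $x$ and the noise. For that reason $u$ is much closer to $\bar x$ than to $\bar U$, and $P$ removes nearly all of $\kappa x$ from (2.5). We use the standard inequality
$$
\Pr\bigl(\|E\|>\sqrt N+\sqrt n+t\bigr)\le e^{-t^2/2},\qquad t>0 \tag{2.7}
$$
[Davidson and Szarek (2001), Theorem II.13], which gives $\|E\|=O_p(\sqrt N)$.

**Lemma 1.** *Let $w=P(y-\gamma)$, and choose the sign of $u$ so that $u^{\mathsf T}x\ge0$. Then $\|u-\bar U\|=O_p(N^{-1/2})$ and $\|w-z\|=O_p(1)$.*

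*Proof.* The top eigenvalue $\Lambda$ of (2.6) is at least $\|x\|^2$, and
$$
\Lambda u=(u^{\mathsf T}x)x+\sigma^2EQE^{\mathsf T}u.
$$
For unit vectors $\xi,\xi'$ and $\alpha,\beta\ge0$ we have $\alpha\|\xi-\xi'\|\le2\|\alpha\xi-\beta\xi'\|$, because $|\alpha-\beta|\le\|\alpha\xi-\beta\xi'\|$. Applied to the last display and to (2.4), this gives
$$
\|u-\bar x\|\le\frac{2\sigma^2\|E\|^2}{\|x\|^2},\qquad\|\bar x-\bar U\|\le\frac{2\sigma\|E\|}{\theta}. \tag{2.8}
$$
By (2.1) and (2.4), $\theta/N$ and $\|x\|/N$ converge in probability to a positive constant. The two bounds are therefore $O_p(N^{-1})$ and $O_p(N^{-1/2})$, which proves the first claim.

By (2.5), $w-z=\kappa Px-(u^{\mathsf T}z)u$. The second claim follows from
$$
\|Px\|\le\|x\|\,\|\bar x-u\|=O_p(1),\qquad|u^{\mathsf T}z|\le|\bar U^{\mathsf T}z|+\|u-\bar U\|\,\|z\|=O_p(1).\qquad\square
$$

The inequalities (2.8) are deterministic, and they give $\|u-\bar U\|\to0$ whenever $\|E\|/\theta\to0$. With (2.7) and the Borel–Cantelli lemma, they also yield the almost sure consistency theorem of Sun, Zhang and Owen for $\|U\|^2(1-\rho^2)/n\to\infty$, provided that $\liminf\|V\|>0$ almost surely.

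### 2.4. Estimating $\gamma$

The second lemma is deterministic. In this section we need only the case $\eta=0$.

**Lemma 2.** *Suppose that $\mathcal B$ holds. Let $h\in\mathbb R^N$ and $\mu,\eta\ge0$ satisfy $\|h_{S^c}\|_1\le\|h_S\|_1+\eta\sqrt s$, and $\|(Ph)_T\|\le\mu$ for every set $T$ of size $s$. Then*
$$
\|h\|\le\frac{\sqrt2\,(\mu+\eta)}{1-5B/6}.
$$

*Proof.* Let $T$ index the $s$ largest $|h_i|$, and put $H=\|h_T\|+\eta$. The first hypothesis remains true with $T$ in place of $S$, so
$$
\|h_{T^c}\|_1\le H\sqrt s,\qquad\|h_{T^c}\|_\infty\le H/\sqrt s. \tag{2.9}
$$
Multiplying these gives $\|h_{T^c}\|^2\le H^2$, and hence $\|h\|\le\sqrt2H$.

Let $T'$ index the $s$ largest $|u_i|$ outside $T$, and put $a=\|u_T\|$ and $b=\|u_{T'}\|$. Subject to (2.9), the sum $\sum_{i\notin T}|u_i||h_i|$ is largest when $|h_i|=H/\sqrt s$ on $T'$, so it is at most $bH$. Thus $|u^{\mathsf T}h|\le(a+b)H$. Now $h_T=(Ph)_T+(u^{\mathsf T}h)u_T$ gives
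$$
H\le\mu+\eta+a(a+b)H.
$$
Finally, $ab\le a^2/4+b^2$ and $\frac32m_{2s}\le B$, so $a(a+b)\le\frac54(a^2+b^2)\le\frac54m_{2s}\le\frac56B$. $\square$

We can now prove the bound. An admissible threshold in the next theorem is $\lambda=\tau(\sqrt{2\log N}+\log\log N)$.

**Theorem 1.** *Let $\lambda=\tau(\sqrt{2\log N}+\omega_N)$, where $\omega_N\to\infty$ and $\omega_N=o(\sqrt{\log N})$. Then, for any sequence of sparsities $s$, with high probability on $\mathcal B$,*
$$
\|\hat\gamma-\gamma\|^2\le\frac{16\sigma^2s\log N}{(1-\rho^2)(1-B)^2}.
$$

*Proof.* A union bound gives $\Pr(\|z\|_\infty>\tau\sqrt{2\log N})\le(\pi\log N)^{-1/2}$. By Lemma 1, $\|w\|_\infty\le\lambda$ with probability tending to one, and then $\gamma$ is feasible in (2.2).

On that event, put $h=\hat\gamma-\gamma$. Feasibility of both vectors gives $\|Ph\|_\infty\le2\lambda$, and $\|\hat\gamma\|_1\le\|\gamma\|_1$ gives $\|h_{S^c}\|_1\le\|h_S\|_1$. Lemma 2 with $\mu=2\lambda\sqrt s$ and $\eta=0$ yields
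$$
\|h\|^2\le\frac{8s\lambda^2}{(1-5B/6)^2}=\frac{(16+o(1))\,\tau^2s\log N}{(1-5B/6)^2}.
$$
Since $B>0$ is fixed, this is below $\Delta^2$ for large $N$. $\square$

The Appendix shows that $\omega_N=0$ is also allowed.

### 2.5. Other methods

Candès and Tao (2007) introduced the Dantzig selector. The passage from feasibility to the two inequalities for $h$ above follows their argument. They then sort the error into blocks and apply restricted isometry and orthogonality constants. Candès and Randall (2008) adapt that analysis to programs of the form (2.2) with a known projection.

Cai and Zhang (2013) control the whole tail of the error through its $\ell_1$ and $\ell_\infty$ norms, using a decomposition into sparse vectors. Lemma 2 is a rank one version of their argument, and the idea of using (2.9) is theirs. In rank one the tail enters through a single linear functional, so no decomposition is needed.

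Bai (2003) develops asymptotic expansions for estimated factors and loadings. Lemma 1 takes the place of that theory here. Its eigenvector step is the simplest case of the perturbation argument of Davis and Kahan (1970). The saving comes from applying it at $x$ instead of $U$.

Wang, Zhao, Hastie and Owen (2017) analyze a variant of LEAPP based on quasi-likelihood factor analysis and robust regression. They allow several factors and unequal variances, and assume bounded loadings. They show that the oracle variance, which is $\tau^2$ here, is attained asymptotically. Lemma 1 expresses the same phenomenon, though their estimator differs from (2.2).

Bellec (2018) shows that the Lasso has a large error when its tuning parameter is too small to suppress the noise. The lower bound in the next section is of that kind.

## 3. Performance at the published threshold

Now take $\lambda=\sigma\sqrt{\log N}$. Many coordinates of $z$ exceed this threshold, and the estimator has to absorb the excess.

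Let $\Theta(t)=\operatorname{sign}(t)(|t|-\lambda)_+$ be soft thresholding, applied to vectors coordinatewise, and put $\zeta=\Theta(z)$. The map $\Theta$ is 1-Lipschitz, and $\|\Theta(w)\|$ is the distance from $w$ to the cube $[-\lambda,\lambda]^N$. The excess $\|\zeta\|$ matches $\Delta$ at the sparsity
$$
s_N=\frac{(1-B)^2}{4\sqrt{2\pi}\,(1-\rho^2)^{3/2}}\cdot\frac{N^{(1+\rho^2)/2}}{(\log N)^{5/2}}.
$$

**Theorem 2.** *Let $\lambda=\sigma\sqrt{\log N}$.*

*(a) If $\limsup s/s_N<1$, then (2.3) fails with probability tending to one.*

*(b) If $s\ge12s_N$, then (2.3) holds with high probability on $\mathcal B$.*

*Proof.* Let $L=\lambda/\tau=\sqrt{(1-\rho^2)\log N}$ and let $\varphi$ be the standard normal density. For fixed $j\ge1$,
$$
\mathbb E|\zeta_1|^j=2\tau^j\varphi(L)\int_0^\infty t^je^{-Lt-t^2/2}\,dt\sim\frac{2\,j!\,\tau^j\varphi(L)}{L^{j+1}}.
$$
So $\|\zeta\|^2$ has mean asymptotic to $4\tau^2N\varphi(L)/L^3=\Delta^2s_N/s$, which tends to infinity. Its variance divided by its squared mean is $O(L/(N\varphi(L)))=o(1)$. By Chebyshev's inequality,
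$$
\|\zeta\|=(1+o_p(1))\,\Delta\sqrt{s_N/s}. \tag{3.1}
$$

Every feasible $\hat\gamma$ satisfies
$$
\|\hat\gamma-\gamma\|\ge\|P(\hat\gamma-\gamma)\|=\|w-P(y-\hat\gamma)\|\ge\|\Theta(w)\|\ge\|\zeta\|-\|w-z\|.
$$
Part (a) follows from (3.1) and Lemma 1.

For (b), note that $Ne^{-9L^2/16}=N^{1-9(1-\rho^2)/16}=o(s_N)$. Theorem 3 in the Appendix therefore applies. With high probability on $\mathcal B$,
$$
\|\hat\gamma-\gamma\|\le\frac{\sqrt{8s}\,\lambda}{1-B}+\|\zeta\|\le\Bigl(\frac1{\sqrt2}+\frac1{\sqrt{12}}+o_p(1)\Bigr)\Delta.
$$
This proves (b), because $1/\sqrt2+1/\sqrt{12}<1$. $\square$

Case (a) occurs under the published hypotheses. Take $N=n$, $s=1$, all $U_i=\sqrt n$, all $V_j=1/\sqrt n$, and any unit vector $g$ with $g^{\mathsf T}V=\rho$. Then (2.1) holds. Lemma 1 gives $\|u\|_\infty\xrightarrow{p}0$, so $\Pr(\mathcal B)\to1$. Nevertheless the squared error is at least of order $N^{(1+\rho^2)/2}/(\log N)^{3/2}$, while $\Delta^2$ is of order $\log N$.

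## 4. Conclusions

The LEAPP bound rests on two facts. The projected residual is within $O_p(1)$ of the oracle's Gaussian noise, and a projection that removes one diffuse direction cannot hide a nearly sparse error.

The published statement cannot be proved for all $s$, because it fails for fixed $s$. Changing only the threshold repairs it for all $s$, and no change is needed when $s\ge12s_N$. We have not decided the published version for $s$ between $s_N$ and $12s_N$.

The failure appears slowly: for $N=1000$ and $\rho=0$, we have $s_N<1$. It has no bearing on the numerical results of Sun, Zhang and Owen, which use a different second stage with a threshold chosen from the data.

## Appendix

Here we allow thresholds for which $\gamma$ may be infeasible. We compare $\hat\gamma$ with a feasible point near $\gamma+\zeta$ and apply Lemma 2 again. That point comes from a Huber regression of $w$ on $u$, written in the soft thresholding form discussed by She and Owen (2011). The map $\Theta$ and the vector $\zeta=\Theta(z)$ are defined as in Section 3, now for a general nonrandom $\lambda$.

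**Theorem 3.** *Suppose that $\lambda\to\infty$ and $N\exp\{-9\lambda^2/(16\tau^2)\}=o(s)$. Then, with high probability on $\mathcal B$,*
$$
\|\hat\gamma-\gamma-\zeta\|\le\frac{\sqrt{8s}\,\lambda}{1-B}.
$$

*Proof.* We first show that $u$ is small where the noise is large. Let $A=\{i:|z_i|>3\lambda/4\}$ and $q=\Pr(1\in A)\le\exp\{-9\lambda^2/(32\tau^2)\}$. Then $q\to0$ and $Nq^2=o(s)$. Since $\mathbb E|A|=Nq$ and $\mathbb E\|\bar U_A\|^2=q$, Lemma 1 gives
$$
\|u_A\|=O_p(\sqrt q+N^{-1/2}),\qquad\|u_A\|_1\le\sqrt{|A|}\,\|u_A\|=O_p(\sqrt N\,q+\sqrt q).
$$
Therefore $\varepsilon:=\max(\|u_A\|,\|u_A\|_1/\sqrt s)=o_p(1)$. The $\zeta_i$ are IID with mean zero and variance tending to zero, so
$$
|u^{\mathsf T}\zeta|\le|\bar U^{\mathsf T}\zeta|+\|u-\bar U\|\,\|\zeta\|=o_p(1).
$$
Put $K=\|w-z\|+1=O_p(1)$. We work on the event that $K\le\lambda/4$ and $|u^{\mathsf T}\zeta|+\varepsilon K\le1$, whose probability tends to one.

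Next we construct the feasible point. For $|t|\le1$, both $\Theta(w+tu)$ and $\zeta$ vanish outside $A$, and they are within distance $K$ of each other. The continuous map $t\mapsto u^{\mathsf T}\Theta(w+tu)$ thus sends $[-1,1]$ into itself, and has a fixed point $t_0$. With $d=\Theta(w+t_0u)$,
$$
r:=P(y-\gamma-d)=w+t_0u-\Theta(w+t_0u).
$$
Hence $\|r\|_\infty\le\lambda$, so $\gamma+d$ is feasible. Moreover, $r_i=\lambda\operatorname{sign}(d_i)$ whenever $d_i\ne0$.

Now let $h=\hat\gamma-\gamma-d$. Since $Ph=r-P(y-\hat\gamma)$, we have $\|Ph\|_\infty\le2\lambda$ and $d_i(Ph)_i\ge0$ for all $i$. The vector $f=h-(u^{\mathsf T}h)u_A$ agrees with $Ph$ on $A$, so $|d_i+f_i|=|d_i|+|f_i|$ for all $i$. Also $\|f-h\|\le\varepsilon\|h\|$ and $\|f-h\|_1\le\varepsilon\sqrt s\,\|h\|$. By the minimality of $\|\hat\gamma\|_1$,
$$
\|\gamma+d\|_1+\varepsilon\sqrt s\,\|h\|\ge\|\gamma+d+f\|_1\ge\|\gamma+d\|_1-\|f_S\|_1+\|f_{S^c}\|_1.
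$$
On $\mathcal B$, Lemma 2 applies to $f$ with $\eta=\varepsilon\|h\|$ and $\mu=2\lambda\sqrt s+\varepsilon\|h\|$. It gives
$$
(1-\varepsilon)\|h\|\le\|f\|\le\frac{\sqrt{8s}\,\lambda}{1-5B/6}+17\varepsilon\|h\|,
$$
where we used $\sqrt8/(1-5B/6)<17$.

Finally, $\|\hat\gamma-\gamma-\zeta\|\le\|h\|+K$. Since $\varepsilon=o_p(1)$ and $K=o_p(\lambda)$, this is at most $(1+o_p(1))\sqrt{8s}\,\lambda/(1-5B/6)$. The result follows because $B>0$ is fixed. $\square$

For $\lambda=\tau\sqrt{2\log N}$, the hypothesis reads $N^{-1/8}=o(s)$, which always holds. In that case $\zeta=0$ with probability tending to one, and $\sqrt{8s}\,\lambda/(1-B)=\Delta$. So (2.3) holds with high probability on $\mathcal B$ at this threshold too, for every $s$.

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* **71** 135–171.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

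Cai, T. T. and Zhang, A. (2013). Compressed sensing and affine rank minimization under restricted isometry. *IEEE Trans. Signal Process.* **61** 3279–3290.

Candès, E. J. and Randall, P. A. (2008). Highly robust error correction by convex programming. *IEEE Trans. Inform. Theory* **54** 2829–2840.

Candès, E. J. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35** 2313–2351.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I** 317–366. North-Holland, Amsterdam.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* **106** 626–639.

Sun, Y. (2011). On latent systemic effects in multiple hypotheses. Ph.D. thesis, Stanford Univ.

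Sun, Y., Zhang, N. R. and Owen, A. B. (2012). Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data. *Ann. Appl. Stat.* **6** 1664–1688.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45** 1863–1894.
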